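# Asymptotically optimal dual control under slow parameter drift via Moving Horizon Estimation and Observability Grammian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the optimal regret in a nonlinear dual control problem whose unknown parameter follows a reflected Gaussian random walk with small step $\varepsilon$. The state is measured, the noise is Gaussian and the parameter is identifiable. We assume that the problem with a known parameter has a smooth, non-degenerate and robustly stabilising solution, and that the directions left unobserved by this solution satisfy a constant-rank and semicontinuity condition. The smallest average regret over all causal mean-square stable controllers is then $\bar c\,\varepsilon^{2/3}+o(\varepsilon^{2/3})$, where $\bar c$ is given by a convex design problem on the Observability Grammian. A certainty equivalence controller with rare probes and a Moving Horizon Estimator comes arbitrarily close to this constant. The design problem is solved in closed form for adaptive linear-quadratic control near any stabilisable pair and for a bearing-only mapping problem.

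## I. INTRODUCTION

A controller acting on an uncertain plant also decides how much will be learnt about it. Feldbaum [1] posed the resulting *dual control* problem, and the version with randomly drifting parameters has been studied at least since [2]. Its Bellman equation lives on a space of probability distributions and generally has no closed-form solution, even for scalar models [3], [4]. Practical schemes therefore add an information requirement to a nominal design. Flayac, Nair and Shames [5] couple Moving Horizon Estimation (MHE) with a Model Predictive Controller (MPC) that keeps the smallest eigenvalue of the *Observability Grammian* above a threshold, and they study the stability of the loop. Least costly experiment design [6] has the same spirit. This leaves open which function of the Grammian should be used, at what level, and how much is lost against Feldbaum's optimal controller.

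Partial answers are known. When the data are persistently exciting, the best tracking error for a slowly drifting parameter is classical [7], [8]. However, an optimal feedback may hide the very directions on which it depends, as happens in linear-quadratic (LQ) control [9]. For a constant parameter, the LQ regret over $T$ steps is then of order $\sqrt T$ [10], [11], and its exact asymptotics are known for a particular algorithm [12]. Sharp constants have been obtained in other problems with a constant parameter [13], [14], and task-weighted design criteria are developed in [15]. For adversarially drifting LQ systems, the order of the minimax regret is found in [16]. To our knowledge, the optimal constant has not been identified for a drifting problem of this kind, even with a scalar linear plant.

In this paper, we identify it for nonlinear plants with measured state and Gaussian noise, under Assumptions III.1–III.3, IV.1 and VI.1. The optimal regret per step is $\varepsilon^{2/3}(\bar c+o(1))$, where $\bar c$ is the average over the parameter of

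$$\inf\big\{\text{probing cost}+\operatorname{tr}(W\mathcal O^{-1/2})\big\}.$$

Here $\mathcal O$ is the Grammian produced by the probes and $W$ measures the sensitivity of the nominal feedback. Grammian-based dual control with this criterion thus loses nothing, to first order, against the optimal dual controller.

The lower bound is a van Trees argument [17], [18], a tool also used in [11]. It employs adapted variations in the manner of Bismut [19] and a dual certificate in the manner of Kiefer [20]. The main difficulty is that the estimation error perturbs the input as much as the optimal probing does, so a variation in a fixed direction counts this error as useful excitation. We remove this overcounting with a direction that follows the controller's own posterior mean.

Sections II and III give the notations and the problem. Section IV studies the design problem and Section V builds a controller from it. Section VI proves the matching lower bound and the main theorem. Section VII treats two applications.

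## II. NOTATIONS

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|u|_M^2=u^TMu$ and $\langle x\rangle=1+|x|$. The order on symmetric matrices is $\succeq$. The letter $C$ denotes constants independent of $\varepsilon$ and of time. Throughout,

$$\eta=\varepsilon^{1/3}.$$

A random variable is $\tilde O(\eta^b)$ if its $L^r$ norm is $O(\eta^{b-\delta})$ for all $r\ge1$ and $\delta>0$, uniformly in its indices. Such bounds can be multiplied, and they are preserved by maxima over a number of terms polynomial in $1/\eta$. An event is *negligible* if its probability is $O(\eta^b)$ for every $b$.

## III. PROBLEM SETUP

For $t\ge1$, consider the system

$$z_t:=\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}=g(x_t,u_t,p_t)+v_t,\qquad g=\begin{bmatrix}f\\ h\end{bmatrix},\tag{1}$$

where $x_1\in\mathbb R^{n_x}$ is given and $u_t$ lies in a closed set $\mathcal U\subset\mathbb R^{n_u}$. The cases $n_x=0$ and $n_y=0$ are allowed. The parameter moves in a compact box $\mathcal P\subset\mathbb R^{n_p}$ with non-empty interior:

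$$p_t=F(\theta_t),\qquad \theta_t=\theta_{t-1}+\varepsilon\xi_t.\tag{2}$$

The 1-Lipschitz map $F$ folds $\mathbb R^{n_p}$ onto $\mathcal P$ by reflections in its faces. The $v_t$ and $\xi_t$ are standard Gaussian, $\theta_0$ is uniform on $\mathcal P$, and all are independent. Every $p_t$ then has the uniform law, denoted by $dp$.

A controller chooses $u_t$ as a measurable function of $z_1,\dots,z_{t-1}$ and of an independent random seed. It is *admissible* if $\sup_t\mathbb E(|x_t|^2+|u_t|^2)<\infty$. For a stage cost $\ell$, its performance is

$$\mathcal J=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,\ell(x_t,u_t,p_t).$$

**Assumption III.1.** The maps $g$, $H:=\nabla_pg$ and $\nabla^2_pg$ are continuous, and are Lipschitz in $(x,u)$ uniformly in $p\in\mathcal P$.

**Assumption III.2 (Known parameter).** There are continuous functions $\lambda,V,\kappa,M$, with $\kappa$ valued in $\mathcal U$, such that for standard Gaussian $w$,

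$$\ell(x,u,p)+\mathbb EV(f(x,u,p)+w,p)-V(x,p)-\lambda(p)=\Delta(x,u,p):=|u-\kappa(x,p)|^2_{M(x,u,p)}.\tag{3}$$

Moreover:

- $|V(x,p)|\le C\langle x\rangle^2$ and $|V(x,p)-V(x,q)|\le C\langle x\rangle^2|p-q|$;
- $\kappa$, $\nabla_p\kappa$ and $\nabla_p^2\kappa$ are continuous and bounded by $C\langle x\rangle$;
- $C^{-1}I\preceq M\preceq CI$, and $M$ is Lipschitz in $(u,p)$ uniformly in $x$.

Equation (3) is the average-cost Bellman equation, with optimal feedback $\kappa$ and optimal cost $\lambda$. It holds with $V=\lambda=0$ when $\ell$ is the squared deviation from a prescribed feedback.

**Assumption III.3 (Robust stability).** There are a norm $|\cdot|_*$ and $\rho<1$ such that $|f(x,\kappa(x,q),p)|_*\le\rho|x|_*+C$ for all $x$ and all $p,q\in\mathcal P$.

The object of the paper is the *optimal regret*

$$\mathcal R_\varepsilon=\inf_{\text{admissible}}\mathcal J-\int_{\mathcal P}\lambda\,dp .$$

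Set $\Delta_t=\Delta(x_t,u_t,p_t)$ and $\mathcal D=\limsup_n n^{-1}\sum_{t\le n}\mathbb E\Delta_t$. Assumptions III.1–III.3 are in force from now on.

**Lemma III.1.** Every admissible controller satisfies

$$\limsup_n\frac1n\sum_{t\le n}\mathbb E\langle x_t\rangle^2\le C(1+\mathcal D),\qquad \Big|\mathcal J-\int\lambda\,dp-\mathcal D\Big|\le C\varepsilon(1+\mathcal D).$$

*Proof.* The assumptions give

$$|x_{t+1}|_*\le\rho|x_t|_*+C(1+|v_t|+\Delta_t^{1/2}),\tag{4}$$

which implies the first bound. Now sum (3) along the trajectory. The terms in $V$ telescope up to the differences $V(x_{t+1},p_{t+1})-V(x_{t+1},p_t)$. These have mean $O(\varepsilon)\mathbb E\langle x_{t+1}\rangle^2$, since $\xi_{t+1}$ is independent of $x_{t+1}$. ∎

The same proof shows that $\int\lambda\,dp$ is within $O(\varepsilon)$ of the best cost of a controller that is told $p_t$.

**Lemma III.2 (Averaging).** For $q,p\in\mathcal P$, the chain $x^+=f(x,\kappa(x,q),p)+w$ has a unique invariant law $\pi_{q,p}$. Uniformly in $(q,p)$, its moments are bounded, and its density is bounded above and, on compact sets, away from zero.

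Let $\varphi$ be measurable with $|\varphi|\le\langle x\rangle^j$, $j\in\{1,2\}$. Then $\pi_{q,p}(\varphi)$ is $C$-Lipschitz in $(q,p)$. There is $\psi$ with $|\psi|\le C\langle x\rangle^j$ such that, along (1),

$$\varphi(x_t)-\pi_{q,p}(\varphi)=\psi(x_t)-\psi(x_{t+1})+m_t+r_t,\tag{5}$$

where $m_t$ is $\psi(x_{t+1})$ minus its conditional mean given $(x_t,u_t,p_t)$, and

$$|r_t|\le C(\langle x_t\rangle+|u_t|)^j\big(|u_t-\kappa(x_t,q)|+\langle x_t\rangle|p_t-p|\big).$$

*Proof.* The kernel $P$ of the chain satisfies a geometric drift inequality for each power $|x|_*^j$, and a Doeblin minorisation on every ball. Both are uniform in $(q,p)$. Under these two conditions, Harris' theorem [21] gives a unique invariant law and $|P^i\varphi-\pi_{q,p}(\varphi)|\le C\rho_1^i\langle x\rangle^j$ with $\rho_1<1$. The moment bounds follow from the drift inequalities. The density bounds follow because $\pi_{q,p}$ is a uniformly tight mixture of unit Gaussians.

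Put $\psi=\sum_{i\ge0}(P^i\varphi-\pi_{q,p}(\varphi))$, so that $\psi-P\psi=\varphi-\pi_{q,p}(\varphi)$. The gradient of $b\mapsto\mathbb E\psi(b+w)$ is bounded by $C\langle b\rangle^j$, which yields (5). Taking the mean of (5) along the stationary chain with parameters $(q',p')$ gives the Lipschitz bound. ∎

We write $\pi_p=\pi_{p,p}$, use the same symbols for the densities, and define the continuous *sensitivity matrices*

$$\mathcal W(x,p)=\nabla_p\kappa(x,p)^TM(x,\kappa(x,p),p)\nabla_p\kappa(x,p),\qquad W(p)=\pi_p(\mathcal W(\cdot,p)).$$

## IV. OBSERVABILITY SEEKING DESIGN

### A. Setup

A *design* is a finite, compactly supported measure $\mu$ on $\mathbb R^{n_x}\times\mathcal U$ whose $x$-marginal has a bounded density, denoted by $\mu(x)$. Its Observability Grammian is

$$\mathcal O(\mu,p)=\int H(x,u,p)^TH(x,u,p)\,d\mu .$$

**Assumption IV.1 (Identifiability).** Some design $\mu_0$ satisfies $\int|g(\cdot,p)-g(\cdot,q)|^2d\mu_0\ge|p-q|^2$ for all $p,q\in\mathcal P$.

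This is also assumed from now on. It implies $\mathcal O(\mu_0,p)\succeq I$. For designs with $\mathcal O(\mu,p)\succ0$, define

$$\mathcal C(\mu,p)=\int\Delta(\cdot,p)\,d\mu+\operatorname{tr}\big(W(p)\,\mathcal O(\mu,p)^{-1/2}\big),\qquad c(p)=\inf_\mu\mathcal C(\mu,p),\qquad \bar c=\int_{\mathcal P}c\,dp.\tag{6}$$

**Remark IV.1.** The map $G\mapsto G^{-1/2}$ is operator convex and decreasing, so Problem (6) is convex and can be solved in two stages. One first minimises the probing cost under the observability constraint $\mathcal O\succeq G$, which is a stationary counterpart of the MPC in [5]. One then adds $\operatorname{tr}(WG^{-1/2})$ and optimises the matrix level $G$.

### B. Blind directions and duality

The directions that cannot be observed under the feedback $\kappa(\cdot,q)$ form the *blind space*

$$\mathcal N(q,p)=\{n:\ H(x,\kappa(x,q),p)\,n=0\ \text{ for all }x\}.$$

Let $\Pi(q,p)$ be its orthogonal projector. The information on blind directions available per unit of cost is described by

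$$\mathcal K(p)=\overline{\operatorname{conv}}\left\{\frac{\Pi(p,p)H(x,u,p)^TH(x,u,p)\Pi(p,p)}{\Delta(x,u,p)}:\ u\ne\kappa(x,p)\right\}.$$

This set is compact, because $|H(x,u,p)\Pi(p,p)|\le C|u-\kappa(x,p)|$.

In this subsection $p$ is fixed. Let the $k$ columns of $E$ be an orthonormal basis of $\mathcal N(p,p)$, and set $W_E=E^TW(p)E$ and $\mathcal K_E=E^T\mathcal K(p)E$.

**Proposition IV.1.** If $k=0$ then $c(p)=0$. Otherwise,

$$c(p)=\inf_{s>0,\ J\in s\mathcal K_E,\ J\succ0}\big\{s+\operatorname{tr}(W_EJ^{-1/2})\big\}=3\Big(\frac12\inf_{J\in\mathcal K_E,\ J\succ0}\operatorname{tr}(W_EJ^{-1/2})\Big)^{2/3}.\tag{7}$$

*Proof.* For a design with Grammian $\mathcal O\succ0$, put $s=\int\Delta\,d\mu$ and $J=E^T\mathcal OE$. Since $HE=0$ wherever $\Delta=0$, we have $s>0$ and $J\in s\mathcal K_E$. Also $\mathcal O^{-1}\succeq EJ^{-1}E^T$, hence $\mathcal O^{-1/2}\succeq EJ^{-1/2}E^T$. This proves one inequality.

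Conversely, each feasible $(s,J)$ can be approximated by the cost and the restricted Grammian of a finitely supported measure. Call its full Grammian $\mathcal O$. Choose finitely many points $(x,\kappa(x,p))$ whose Grammian $\mathcal O_0$ has kernel $\mathcal N(p,p)$. They cost nothing, and

$$(\mathcal O+t\mathcal O_0)^{-1}\to E(E^T\mathcal OE)^{-1}E^T\quad\text{as }t\to\infty.$$

For fixed $t$, spreading the atoms over small balls in $x$ gives a design with almost the same value. When $k=0$, the measures with Grammian $t\mathcal O_0$ alone show that $c(p)=0$. The last equality in (7) follows by minimising $s+\Phi s^{-1/2}$ over $s$, where $\Phi$ is the inner infimum. ∎

A *profile* is a compactly supported $\mathcal C^1$ function $a:[0,\infty)\to\mathbb R^{k\times k}$. Set

$$Z(a)=\int_0^\infty aa^T,\qquad\Psi(a)=2\operatorname{tr}\big(W_E^{1/2}a(0)\big)-\int_0^\infty|\dot a|^2 .$$

The profile is *feasible* if $\operatorname{tr}(Z(a)\Gamma)\le1$ for every $\Gamma\in\mathcal K_E$.

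**Proposition IV.2.** If $k\ge1$, the supremum of $\Psi$ over feasible profiles is at least $c(p)$.

*Proof.* For $\gamma>0$, let $W_\gamma=W_E+\gamma I$ and $\phi(J)=\operatorname{tr}(W_\gamma J^{-1/2})$. By compactness, $s+\phi(J)$ has a minimiser $(s,J)$ in the feasible set of (7). Its value $c_\gamma$ decreases to $c(p)$ as $\gamma\to0$. Optimality under scaling of $(s,J)$ gives $s=\phi(J)/2$.

Take $a(r)=J^{-1/2}e^{-rJ^{1/2}}W_\gamma^{1/2}$ and $Z=Z(a)$. Then $\int|\dot a|^2=\operatorname{tr}(ZJ)=\phi(J)/2$, so

$$2\operatorname{tr}(W_\gamma^{1/2}a(0))-\int|\dot a|^2=\tfrac32\phi(J)=c_\gamma.$$

For any $J'\succ0$, expanding $\int|\dot a+J'^{1/2}a|^2\ge0$ and completing a square gives

$$\int|\dot a|^2+\operatorname{tr}(ZJ')\ge\operatorname{tr}\big(a(0)^TJ'^{1/2}a(0)\big)\ge2\operatorname{tr}(W_\gamma^{1/2}a(0))-\phi(J').$$

Equality holds at $J'=J$, so $\nabla\phi(J)=-Z$. For $\Gamma\in\mathcal K_E$ and $t\ge0$, the pair $(s+t,J+t\Gamma)$ is feasible in (7). Differentiating at $t=0$ yields $\operatorname{tr}(Z\Gamma)\le1$.

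Since $W_\gamma^{1/2}(W_\gamma^{1/2}-W_E^{1/2})\preceq\gamma I$ and $c(p)\le c_\gamma-\gamma\operatorname{tr}J^{-1/2}$,

$$\Psi(a)\ge c_\gamma-2\gamma\operatorname{tr}J^{-1/2}\ge c_\gamma-2(c_\gamma-c(p)).$$

Cut $a$ off smoothly far from the origin, multiply it by a factor close to one to restore feasibility, and let $\gamma\to0$. ∎

## V. DUAL CONTROL WITH MOVING HORIZON ESTIMATION

### A. Algorithm

Split $\mathcal P$ into finitely many boxes, called *cells*. Attach to each cell a design that dominates a positive multiple of $\mu_0$, and let $\mu_q$ be the design of the cell containing $q$. Set

$$L=\lceil\eta^{-7/2}\rceil,\qquad\nu=\eta^2L,\qquad\sigma=\eta^4L.$$

Window $i$ consists of the times $iL+1,\dots,(i+1)L$. The controller holds an estimate $q_i\in\mathcal P$ during this window, with $q_0$ arbitrary.

1. With probability $\eta^2\mu_{q_i}(x_t)/\pi_{q_i}(x_t)$, time $t$ is a *probe* and $u_t$ is drawn from the conditional law $\mu_{q_i}(du\,|\,x_t)$. Otherwise $u_t=\kappa(x_t,q_i)$.
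2. At the end of the window, with $\sum'$ denoting the sum over its probes, solve the MHE problem
$$p_i^*\in\operatorname*{argmin}_{p\in\mathcal P}\ \mathcal E_i(p),\qquad \mathcal E_i(p)=\nu^{-1}\textstyle\sum'|z_t-g(x_t,u_t,p)|^2 .$$
3. Let $q_{i+1}$ be the projection onto $\mathcal P$ of $q_i+\sigma\,\mathcal O(\mu_{q_i},q_i)^{1/2}(p_i^*-q_i)$.

By Lemma III.2, the probability in step 1 is at most one for small $\varepsilon$.

### B. Performance

**Proposition V.1.** For small $\varepsilon$, this controller is admissible and

$$\mathcal D\le\eta^2\int_{\mathcal P}\mathcal C(\mu_p,p)\,dp+o(\eta^2).$$

*Proof.* Probes lie in a compact set. By Assumption III.3, all moments of $x_t$ and $u_t$ are therefore bounded uniformly in $t$ and $\varepsilon$. Let $\bar p_i=p_{iL}$ and $e_i=q_i-\bar p_i$. Let $\mathcal G_i$ be the $\sigma$-field generated by everything that precedes the first input of window $i$.

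*Step 1: averages over a window.* In window $i$ we have $p_t-\bar p_i=\tilde O(\eta^{5/4})$, and the fraction of probes is $\tilde O(\eta^2)$. The test functions below may depend on $\mathcal G_i$. For $|\varphi|\le C\langle x\rangle^2$, summing (5) gives

$$L^{-1}\textstyle\sum\varphi(x_t)=\pi_{q_i,\bar p_i}(\varphi)+\tilde O(\eta^{5/4}).\tag{8}$$

Now let $\varphi(x,u)$ be bounded on the supports of the designs. Apply (8) to the compensator of $\sum'\varphi$, and the Burkholder–Rosenthal inequality to the martingale parts. As $\nu^{-1/2}\sim\eta^{3/4}$, we get

$$\nu^{-1}{\textstyle\sum'}\varphi=\int\varphi\,\frac{\pi_{q_i,\bar p_i}}{\pi_{q_i}}\,d\mu_{q_i}+\tilde O(\eta^{3/4}),\qquad\nu^{-1}{\textstyle\sum'}\varphi\,v_t=\tilde O(\eta^{3/4}).\tag{9}$$

*Step 2: a global error bound.* Let $p\neq\bar p_i$ range over a grid of $\mathcal P$ with mesh $\eta^3$. Apply (9) to $(g(\cdot,p)-g(\cdot,\bar p_i))/|p-\bar p_i|$ and to its squared norm. By Assumption IV.1 and the density bounds, simultaneously on the grid,

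$$\mathcal E_i(p)-\mathcal E_i(\bar p_i)\ge C^{-1}|p-\bar p_i|^2-\tilde O(\eta^{3/4})|p-\bar p_i| .$$

The Lipschitz constant of $\mathcal E_i$ is $\tilde O(1)$. Evaluating at the grid point nearest to $p_i^*$ gives $p_i^*-\bar p_i=\tilde O(\eta^{3/4})$, whatever the value of $q_i$. The projection is non-expansive, so

$$|e_{i+1}|\le(1-\sigma/C)|e_i|+C\sigma|p_i^*-\bar p_i|+|\bar p_{i+1}-\bar p_i| .$$

Since $\sigma\sim\eta^{1/2}$, we obtain $e_i=\tilde O(\eta^{3/4})$ for $i\ge i_0:=\lceil\eta^{-3/5}\rceil$.

*Step 3: the error covariance.* Fix $j\ge2i_0$ and set

$$p^\circ=\bar p_{j-i_0},\qquad G=\mathcal O(\mu_{p^\circ},p^\circ),\qquad S=G^{1/2}.$$

In windows $j-i_0,\dots,j$, all of $p_t$, $q_i$ and $p_i^*$ equal $p^\circ+\tilde O(\eta^{3/4})$. Let $\Omega$ be the event that $p^\circ$ is at distance at least $\eta^{2/3}$ from the boundary of its cell. Then $\mathbb P(\Omega^c)=O(\eta^{2/3})$. As $3/2+2/3>2$, Hölder's inequality gives $\mathbb E[|e_j|^2\mathbf 1_{\Omega^c}]=o(\eta^2)$.

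On $\Omega$, outside a negligible event, these windows use the design $\mu_{p^\circ}$, no reflection or projection occurs, and $\nabla\mathcal E_i(p_i^*)=0$. Write $H_t(p)=H(x_t,u_t,p)$. By (9), Lemma III.2 and the same grid argument,

$$\nu^{-1}{\textstyle\sum'}H_t(p^\circ)^TH_t(p^\circ)=G+\tilde O(\eta^{3/4}),\qquad \nu^{-1}{\textstyle\sum'}\big(H_t(p_i^*)-H_t(p^\circ)\big)^Tv_t=\tilde O(\eta^{3/2}).$$

Expanding $\nabla\mathcal E_i(p_i^*)=0$ therefore gives

$$p_i^*-\bar p_i=\zeta_i+\tilde O(\eta^{5/4}),\qquad\zeta_i=(\nu G)^{-1}{\textstyle\sum'}H_t(p^\circ)^Tv_t .$$

Hence

$$e_{i+1}=(I-\sigma S)e_i+(\sigma S\zeta_i-\beta_i)+\sigma\tilde O(\eta^{5/4}).$$

Here $\beta_i$ is the increment of $\theta$ over window $i$, with coordinate signs determined by $\mathcal G_{j-i_0}$.

The terms $\sigma S\zeta_i-\beta_i$ are martingale differences, and their two parts are conditionally uncorrelated. Their covariance given $\mathcal G_{j-i_0}$ is

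$$\frac{\sigma^2}{\nu}\big(I+\tilde O(\eta^{3/4})\big)+\varepsilon^2LI=2\sigma\eta^2\big(I+\tilde O(\eta^{3/4})\big).$$

Iterate over the $i_0$ windows. The initial error is damped by $\exp(-\eta^{-1/10}/C)$, and the remainders add up to $\tilde O(\eta^{5/4})$. Moreover $2\sigma\sum_{l<i_0}(I-\sigma S)^{2l}\to S^{-1}$. Including the contribution of $\Omega^c$, we obtain, uniformly in $j$,

$$\mathbb E[e_je_j^T\,|\,\mathcal G_{j-i_0}]=\eta^2G^{-1/2}+o(\eta^2)\quad\text{in }L^1.\tag{10}$$

*Step 4: the cost.* At a time of window $j$ that is not a probe, Taylor's formula gives

$$\Delta_t=e_j^T\mathcal W(x_t,p^\circ)e_j+|e_j|\tilde O(\eta^{5/4})+\tilde O(\eta^{9/4}).$$

By (8), the window average of $\mathcal W(x_t,p^\circ)$ is $W(p^\circ)+\tilde O(\eta^{3/4})$. By (10), these times contribute at most $\eta^2\mathbb E\operatorname{tr}(W(p^\circ)G^{-1/2})+o(\eta^2)$ to the mean cost per step. By (9), the probes contribute $\eta^2\mathbb E\int\Delta(\cdot,p^\circ)\,d\mu_{p^\circ}+o(\eta^2)$. The result follows because $p^\circ$ is uniform. ∎

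## VI. ASYMPTOTIC OPTIMALITY

We now show that no controller does better. This needs one more assumption.

**Assumption VI.1.** For almost every $\bar p\in\mathcal P$:

- $\dim\mathcal N(q,p)$ is constant for $(q,p)$ near $(\bar p,\bar p)$;
- $\sup_{\Gamma\in\mathcal K(q)}\operatorname{dist}(\Gamma,\mathcal K(\bar p))\to0$ as $q\to\bar p$.

The first condition says that slightly mistuning the feedback does not reduce the number of blind directions. It makes $\Pi$ Lipschitz near $(\bar p,\bar p)$. Indeed, $\mathcal N(q,p)$ is the kernel of the Lipschitz, constant-rank matrix obtained by integrating $(H^TH)(x,\kappa(x,q),p)$ against a Gaussian law in $x$.

**Proposition VI.1 (Local lower bound).** Let $\bar p$ be an interior point at which both conditions hold and $\mathcal N(\bar p,\bar p)\neq\{0\}$. Let $a$ be a feasible profile at $\bar p$, supported in $[0,b]$. Fix $K>b$ and set $T=\lceil K\eta^{-4}\rceil$. Start (1)–(2) from $\theta_0=\bar p$ and from states $x_1$ that remain bounded as $\varepsilon\to0$. Then any family of controllers, possibly depending on $\bar p$, satisfies

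$$\liminf_{\varepsilon\to0}\ \frac1{\eta^2T}\sum_{t=1}^T\mathbb E\Delta_t\ge\Big(1-\frac bK\Big)\Psi(a).$$

*Proof.* Write $\bar{\mathbb E}=T^{-1}\sum_{t=1}^T\mathbb E$ and $W=W(\bar p)$, and take the basis $E$ at $\bar p$. Constants may depend on $\bar p$, $a$ and $K$. Passing to a subsequence, we may assume $\bar{\mathbb E}\Delta_t=O(\eta^2)$. By (4),

$$\langle x_t\rangle+|u_t|\le X_t+Y_t,\qquad X_t=\tilde O(1),\qquad\bar{\mathbb E}Y_t^2=O(\eta^2).\tag{11}$$

Let $\mathcal Y_t$ be generated by the seed and $z_1,\dots,z_{t-1}$. In this proof,

$$q_t=\mathbb E[\theta_t|\mathcal Y_t],\qquad e_t=\theta_t-q_t,$$

with $q_t=\theta_t=\bar p$ for $t\le0$. Every $L^r$ norm of $\theta_t-\bar p$ and of $e_t$ is $O(\eta)$. The process $q_t$ is a martingale with total variance $O(\eta^2)=O(T\varepsilon^2)$. Hence, for $j\ge0$,

$$\bar{\mathbb E}\big(|q_t-q_{t-j}|^2+|\theta_t-\theta_{t-j}|^2\big)\le Cj\varepsilon^2.\tag{12}$$

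The event $A_t=\{\mathbb E[|\theta_t-\bar p|^3|\mathcal Y_t]\le\eta^{12/5}\}$ has negligible complement. On it, $|q_t-\bar p|\le\eta^{4/5}$.

*Step 1: splitting the cost.* On $A_t$, define

$$d_t=u_t-\kappa(x_t,q_t),\quad M_t=M(x_t,u_t,q_t),\quad D_t=\nabla_p\kappa(x_t,q_t),\quad\hat\Delta_t=|d_t|^2_{M_t},\quad W_t=D_t^TM_tD_t.$$

Set $d_t$, $\hat\Delta_t$ and $W_t$ to zero outside $A_t$. On $A_t$,

$$u_t-\kappa(x_t,p_t)=d_t-D_te_t+O(\langle x_t\rangle|e_t|^2).$$

This also holds when $\theta_t\notin\mathcal P$, because $|e_t|$ is then bounded below. As $M$ is Lipschitz in $p$,

$$\Delta_t\ge|d_t-D_te_t|^2_{M_t}-C|e_t||d_t|^2-C\langle x_t\rangle^2|e_t|^3 .$$

Condition on $\mathcal Y_t$. The cross term vanishes, and $\mathbb E[|e_t|^3|\mathcal Y_t]\le C\eta^{12/5}$ on $A_t$. It follows that $\bar{\mathbb E}|d_t|^2=O(\eta^2)$ and

$$\bar{\mathbb E}\Delta_t\ge\bar{\mathbb E}\hat\Delta_t+\bar{\mathbb E}\,e_t^TW_te_t-o(\eta^2).\tag{13}$$

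*Step 2: averaging the weight.* Fix $\gamma>0$. Choose a continuous, compactly supported $\chi$ with values in $[0,1]$ such that $\varphi=\chi\mathcal W(\cdot,\bar p)$ satisfies $|\pi_{\bar p}(\varphi)-W|\le\gamma$. The matrices $W_t'=\chi(x_t)W_t\preceq W_t$ are bounded, and $\bar{\mathbb E}|W_t'-\varphi(x_t)|\to0$.

Apply (5) with $j=1$ and $q=p=\bar p$. By (11), $\bar{\mathbb E}|r_t|\to0$. Averaged over $m$ consecutive times, the telescoping and martingale terms have mean size $O(m^{-1/2})$. Fix $m$ large and define

$$B_t=\Big\{\frac1m\sum_{j<m}W'_{t-j}\succeq W-2\gamma I\Big\}\in\mathcal Y_t,$$

with $B_t=\emptyset$ for $t<m$. Markov's inequality gives $\bar{\mathbb E}\mathbf 1_{B_t^c}\le\gamma+o(1)$. By (12), replacing $e_{t-j}$ by $e_t$ in $e_{t-j}^TW'_{t-j}e_{t-j}$ changes its average by $o(\eta^2)$ for $j<m$. Therefore

$$\bar{\mathbb E}\,e_t^TW_te_t\ge\bar{\mathbb E}\,\mathbf 1_{B_t}e_t^TWe_t-C\gamma\eta^2-o(\eta^2).\tag{14}$$

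*Step 3: following the blind space.* Let $\Omega_t$ be the event that $A_s$ holds and $|\theta_{s-1}-\bar p|\le\eta^{4/5}$ for all $s\le t$. The complement of $\Omega_T$ is negligible. With $l=\lceil\eta^{-3}\rceil$, define on $\Omega_t$

$$n_t=\Pi(q_t,\theta_{t-1})E,\qquad N_t=\frac1l\sum_{j<l}n_{t-j}.$$

Set $n_t=N_t=0$ outside $\Omega_t$. The operator norm of $N_t$ is at most one. On $\Omega_t$, both $n_t$ and $N_t$ are $E+O(\eta^{4/5})$, and $N_t-N_{t-1}=(n_t-n_{t-l})/l$. By (12),

$$\bar{\mathbb E}|N_t-n_t|^2=O(\eta^3),\qquad\bar{\mathbb E}|N_t-N_{t-1}|^2=O(\eta^9).\tag{15}$$

Let $H_t$ be the Jacobian of $\theta\mapsto g(x_t,u_t,F(\theta))$ at $\theta_t$, which exists almost surely. We claim that

$$\bar{\mathbb E}\,\mathbf 1_{\Omega_t}\big|H_tN_t-H(x_t,u_t,q_t)\Pi(q_t,q_t)E\big|^2=o(\eta^2).\tag{16}$$

This follows from three successive replacements.

- Replacing $H_t$ by $H(x_t,u_t,\theta_{t-1})$ causes an error of at most $C(\langle x_t\rangle+|u_t|)\varepsilon|\xi_t|$. Its mean square is $O(\varepsilon^2)$, since $\xi_t$ is independent of $(x_t,u_t)$.
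- Replacing $N_t$ by $n_t$ causes an error of at most $C(X_t+Y_t)|N_t-n_t|$. The event $X_t>\eta^{-1/4}$ is negligible. By (11) and (15), the mean square is $O(\eta^{5/2})+O(\eta^{2+8/5})$.
- By the definition of $\Pi$,
$$H(x_t,u_t,p)\Pi(q_t,p)=\big[H(x_t,u_t,p)-H(x_t,\kappa(x_t,q_t),p)\big]\Pi(q_t,p).$$
This function of $p$ is $C|d_t|$-Lipschitz near $\bar p$. Replacing $p=\theta_{t-1}$ by $p=q_t$ thus causes an error of at most $C\eta^{4/5}|d_t|$.

Let $Z_\varepsilon=\eta^4\sum_{j\ge0}(aa^T)(\eta^4j)$, which tends to $Z(a)$. Combining (16), the definition of $\mathcal K(q_t)$, the second condition of Assumption VI.1 and the feasibility of $a$, we get

$$\bar{\mathbb E}\operatorname{tr}\big(H_tN_tZ_\varepsilon N_t^TH_t^T\big)\le\bar{\mathbb E}\hat\Delta_t+o(\eta^2).\tag{17}$$

Thus the information along $N_t$ is paid for by the first term of (13) alone.

*Step 4: integration by parts.* Fix a time $s$ with $b\eta^{-4}\le s\le T$. For $0\le t\le s$, put

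$$U_t=\eta^2N_t\,a(\eta^4(s-t)),$$

so that $U_0=0$. Given the seed, $(\theta_1,\dots,\theta_s,z_1,\dots,z_{s-1})$ has a density $\Lambda$ proportional to

$$\exp\Big(-\sum_{t\le s}\frac{|\theta_t-\theta_{t-1}|^2}{2\varepsilon^2}-\frac12\sum_{t<s}|z_t-g(x_t,u_t,F(\theta_t))|^2\Big),$$

where $x_t$ and $u_t$ are functions of $z_1,\dots,z_{t-1}$. Define the score

$$\Xi=-\sum_{t\le s}U_t^T\nabla_{\theta_t}\log\Lambda=\frac1\varepsilon\sum_{t\le s}(U_t-U_{t-1})^T\xi_t-\sum_{t<s}U_t^TH_t^Tv_t .$$

In these coordinates, $U_t$ is bounded and does not depend on $\theta_t$, while $q_s$ and $B_s$ depend on the observations only. The density is locally Lipschitz in each $\theta_t$, with Gaussian decay. Integrating by parts term by term gives

$$\mathbb E[\mathbf 1_{B_s}e_s\Xi^T]=\mathbb E[\mathbf 1_{B_s}U_s]=\eta^2\mathbb P(B_s)Ea(0)+o(\eta^2).\tag{18}$$

The terms in the last expression for $\Xi$ are orthogonal martingale differences. In $\varepsilon^{-2}\sum\mathbb E|U_t-U_{t-1}|^2$, the increments of $a$ contribute at most $\eta^2\int|\dot a|^2$. By (15), those of $N_t$ contribute $O(\varepsilon^{-2}\eta^4T\eta^9)=O(\eta^3)$, and the cross term is $O(\eta^{5/2})$. Hence, uniformly in $s$,

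$$\mathbb E|\Xi|^2\le\eta^2\int|\dot a|^2+\sum_{t<s}\mathbb E|H_tU_t|^2+o(\eta^2).\tag{19}$$

By polar decomposition, there is a matrix $O$ with orthonormal columns such that $O^TW^{1/2}E=W_E^{1/2}$. Then

$$\mathbf 1_{B_s}e_s^TWe_s\ge2\,\mathbf 1_{B_s}\Xi^TO^TW^{1/2}e_s-|\Xi|^2 .$$

Take expectations, insert (18) and (19), sum over $s$ and divide by $T$. The terms $|H_tU_t|^2$ add up to at most the left-hand side of (17). Therefore

$$\bar{\mathbb E}\,\mathbf 1_{B_t}e_t^TWe_t\ge\eta^2\Big(1-\frac bK\Big)\Psi(a)-\bar{\mathbb E}\hat\Delta_t-C\gamma\eta^2-o(\eta^2).$$

Combine this with (13) and (14). The term $\bar{\mathbb E}\hat\Delta_t$ cancels, and $\gamma$ is arbitrary. ∎

The two bounds combine into the main result.

**Theorem VI.2.** Suppose that Assumptions III.1–III.3 and IV.1 hold. For each $\gamma>0$, the cells and designs of Section V can be chosen independently of $\varepsilon$ so that the controller satisfies

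$$\mathcal J\le\int\lambda\,dp+(\bar c+\gamma)\,\varepsilon^{2/3}$$

for all small $\varepsilon$. If Assumption VI.1 also holds, then

$$\boxed{\ \lim_{\varepsilon\to0}\ \varepsilon^{-2/3}\,\mathcal R_\varepsilon=\bar c.\ }$$

*Proof.* The infimum in (6) is unchanged if it is restricted to designs that dominate a positive multiple of $\mu_0$. For these, $\mathcal C(\mu,\cdot)$ is continuous on $\mathcal P$. By the Lindelöf property, countably many of them give the same infimum at every $p$. Dominated convergence and uniform continuity then provide finitely many cells with $\int\mathcal C(\mu_p,p)\,dp<\bar c+\gamma$. Proposition V.1 and Lemma III.1 give the first claim.

For the lower bound, take a sequence $\varepsilon\to0$ and admissible controllers. By Lemma III.1, it suffices to prove $\liminf\eta^{-2}\mathcal D\ge\bar c$, and we may assume $\mathcal D=O(\eta^2)$. For $\gamma>0$, an integer $K$ and $T=\lceil K\eta^{-4}\rceil$, define

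$$\omega_{\varepsilon,K}(\bar p)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\Big[\gamma|x_t|^2+\frac1{\eta^2T}\sum_{s=t}^{t+T-1}\Delta_s\ \Big|\ p_{t-1}=\bar p\Big].$$

Each $p_{t-1}$ is uniform, so Fatou's lemma and Lemma III.1 give $\int\omega_{\varepsilon,K}\,dp\le\eta^{-2}\mathcal D+C\gamma$.

Condition on the seed and on the whole past before time $t$. By reflection symmetry, the next $T$ steps form an instance of the problem in Proposition VI.1, started at $(x_t,p_{t-1})$. Thus $\omega_{\varepsilon,K}(\bar p)$ is at least the infimum, over initial states and controllers, of $\gamma|x_1|^2+\eta^{-2}\bar{\mathbb E}\Delta_t$. Near-minimisers have bounded initial states whenever this infimum stays bounded. Propositions VI.1 and IV.2 therefore yield

$$\liminf_{K\to\infty}\liminf_{\varepsilon\to0}\omega_{\varepsilon,K}(\bar p)\ge c(\bar p)$$

for almost every $\bar p$ with a non-trivial blind space. At the other points $c(\bar p)=0$ and the inequality is immediate. Two more applications of Fatou's lemma give $\liminf\eta^{-2}\mathcal D\ge\bar c-C\gamma$. Let $\gamma\to0$. ∎

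**Corollary VI.3.** Under all the assumptions of Theorem VI.2, $\mathcal R_\varepsilon$ is of exact order $\varepsilon^{2/3}$ if and only if, for a set of $p$ of positive measure, some $n\in\mathcal N(p,p)$ satisfies $\nabla_p\kappa(\cdot,p)n\not\equiv0$. Otherwise $\mathcal R_\varepsilon=o(\varepsilon^{2/3})$.

*Proof.* The set $\mathcal K_E$ is bounded, so (7) is positive exactly when $W_E\ne0$. Since $\pi_p$ has a positive density, this is the stated condition. ∎

The exponent does not depend on how flat the sensor is near the nominal input, because probes can be made rare instead of small. The scaling in (7) also shows that an optimal design spends one third of its cost on probing and two thirds on estimation error.

## VII. APPLICATIONS: ADAPTIVE LQ CONTROL AND BEARING-ONLY MAPPING

### A. Adaptive LQ control

Let $x_{t+1}=A_tx_t+B_tu_t+v_t$ and $\ell=|x|_Q^2+|u|_R^2$, with $Q,R\succ0$. All entries of $p=(A,B)$ are unknown and drift according to (2). For a stabilisable pair, let $P$ be the stabilising solution of the Riccati equation, and define $M$, $K$, $A_c$ and $X$ by

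$$M=R+B^TPB,\qquad K=-M^{-1}B^TPA,\qquad A_c=A+BK,\qquad X=A_cXA_c^T+I.$$

Set also

$$S=I+KK^T,\qquad\tilde M=S^{1/2}MS^{1/2},\qquad\beta=\operatorname{tr}\big(P(X-I)P\big).$$

**Corollary VII.1.** If $\mathcal P$ is a sufficiently small box around any stabilisable pair, then

$$\lim_{\varepsilon\to0}\varepsilon^{-2/3}\mathcal R_\varepsilon=\int_{\mathcal P}3\Big(\frac\beta2\Big)^{2/3}\operatorname{tr}\big(\tilde M^{-1/3}\big)\,dp .$$

*Proof.* Assumptions III.1 and IV.1 are immediate. Assumption III.2 holds with $V=|x|_P^2$, $\lambda=\operatorname{tr}P$ and $\kappa=Kx$. At the centre of the box, $A_c$ is a strict contraction for $|\cdot|_P$, which gives Assumption III.3 on a small box. The blind space is

$$\mathcal N(q,p)=\{(-DK(q),D):\ D\in\mathbb R^{n_x\times n_u}\},$$

and it has constant dimension. On $\mathcal N(p,p)$, the set $\mathcal K(p)$ consists of the quadratic forms $\operatorname{tr}(D\Sigma D^T)$ with $\Sigma\succeq0$ and $\operatorname{tr}(M\Sigma)=1$. It varies continuously with $p$, so Assumption VI.1 holds.

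As in [10], the Riccati equation shows that $P$ is stationary along $(-DK,D)$. Differentiating $RK+B^TPA_c=0$ then gives the variation $-M^{-1}D^TPA_c$ of $K$.

The entries of $DS^{1/2}$ are orthonormal coordinates on $\mathcal N(p,p)$. Let $\Sigma$ now be the unnormalised second moment of $u-Kx$ under the design, and let $\tilde\Sigma=S^{-1/2}\Sigma S^{-1/2}$. Then

$$W_E=(PA_cXA_c^TP)\otimes\tilde M^{-1},\qquad J=I\otimes\tilde\Sigma,\qquad s=\operatorname{tr}(\tilde M\tilde\Sigma).$$

By (7), $c(p)$ is the infimum of $\operatorname{tr}(\tilde M\tilde\Sigma)+\beta\operatorname{tr}(\tilde M^{-1}\tilde\Sigma^{-1/2})$. In an eigenbasis of $\tilde M$, Jensen's inequality gives $(\tilde\Sigma^{-1/2})_{ii}\ge\tilde\Sigma_{ii}^{-1/2}$, so diagonal matrices suffice. If $\beta>0$, minimising each entry yields $\tilde\Sigma=(\beta/2)^{2/3}\tilde M^{-4/3}$ and the stated value. If $\beta=0$, let $\tilde\Sigma\to0$. ∎

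### B. Bearing-only mapping

We adapt the Active SLAM example of [5] to a drifting landmark and Gaussian noise. The robot knows its position and can reach any point $r$ of the disc $|r|\le r_0$ in one step, so the position is treated as an input. The robot also reports an estimate $\hat p$ of a landmark $p$, which moves in a box disjoint from the disc. Thus $n_x=0$, $u=(r,\hat p)$ and, for some $\alpha>0$,

$$y_t=\frac{p_t-r_t}{|p_t-r_t|}+v_t,\qquad\ell=|r|^2+\alpha|\hat p-p|^2 .$$

**Corollary VII.2.** For this problem,

$$\lim_{\varepsilon\to0}\varepsilon^{-2/3}\mathcal R_\varepsilon=\int_{\mathcal P}3\Big(\frac{\alpha\,(|p|^2-r_0^2)}2\Big)^{2/3}dp .$$

*Proof.* Assumptions III.1–III.3 hold with $V=\lambda=0$ and $\kappa=(0,p)$, and $W=\alpha I$. The bearings from three non-collinear positions define an injective immersion of the compact box, which gives Assumption IV.1. The blind space is the line spanned by $p$, whatever $q$ is.

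Let $\vartheta$ be the angle between $r$ and $p$. The information along the blind line per unit of cost is largest when $\hat p=p$, and then equals

$$\frac{\sin^2\vartheta}{(|p|^2+|r|^2-2|p||r|\cos\vartheta)^2}.$$

Its maximum over $\vartheta$ is $(|p|^2-|r|^2)^{-2}$, reached at $\cos\vartheta=2|p||r|/(|p|^2+|r|^2)$. Hence $\mathcal K_E=[0,(|p|^2-r_0^2)^{-2}]$. Assumption VI.1 holds, and (7) gives the result. ∎

The optimal design thus rests at the target and makes rare trips to the edge of the workspace, in an explicit direction. Restricting the probing motion in (6) to uniform circles of vanishing radius around the target multiplies $c(p)$ by $2^{1/3}(1-r_0^2/|p|^2)^{-2/3}$.

## VIII. CONCLUSION

Under the stated assumptions, optimal dual control with a slowly drifting parameter has been reduced, to first order, to a convex problem on the Observability Grammian. Certainty equivalence with rare probes and MHE approaches the optimal constant, which is explicit in adaptive LQ control and in bearing-only mapping. Plants with an unmeasured state are not covered. For problems where mistuning the feedback reveals the blind directions, such as extremum seeking, only the upper bound has been proved.
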